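\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\rank}{rank}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{A Correction and a Short Proof of the Rank Theorem\\ for Hidden semi-Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral inference in a hidden semi-Markov model (HSMM) relies on a table of conditional probabilities having full rank. For a model with $n_x$ states and durations up to $n_d$, the main theorem of Melnyk and Banerjee states that $\ell$ exponentially spaced observations give this table the rank $\min(n_x^\ell,n_xn_d)$. In this paper, we show that the theorem is false under its stated assumptions, which allow the rank to be as small as $n_x\ell$. We then give a short proof that the same formula, with the same observations, holds for every admissible transition matrix, every admissible emission matrix, and all duration matrices outside the zero set of a non-zero polynomial. The proof uses the Markov property and one explicit choice of deterministic durations.
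\end{abstract}

\section{Introduction}
\label{sec:intro}

A hidden semi-Markov model (HSMM) describes a sequence of observations driven by a latent state that stays fixed for a random length of time before it is redrawn \cite{yu10}. The distribution of this duration is a parameter of the model. When it is geometric, one recovers the ordinary hidden Markov model (HMM) \cite{rabiner89}.

Spectral algorithms compute the probability of a sequence directly from moments of the data. Hsu, Kakade and Zhang \cite{hkz12} gave such an algorithm for HMMs, and Parikh et al.\ \cite{parikh12} gave one for latent junction trees. Melnyk and Banerjee \cite{mb} adapted the latter to HSMMs. Their main theorem \cite[Theorem~1]{mb} is a rank formula, according to which the number of observations in each moment need only be logarithmic in the longest duration. Their argument tracks independent columns through two iterative constructions built on Khatri--Rao products, using three lemmas and two intermediate rank theorems. We are not aware of another proof or of an earlier correction.

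Related rank statements are known for HMMs with generic parameters. Allman, Matias and Rhodes \cite{amr09} used the principle that a matrix of polynomials has full rank almost everywhere once it has full rank at one point. With this principle, Huang et al.\ \cite{huang} and Sharan et al.\ \cite{sharan17} obtained windows of logarithmic length, the latter by testing a deterministic cyclic model. We borrow both the principle and the idea of a deterministic test model. Those results do not cover HSMMs: viewed as an HMM on pairs (state, remaining duration), an HSMM has an emission matrix with repeated columns, which is not generic.

This work makes two contributions:
\begin{itemize}
\item We give a short, self-contained proof of the rank formula of \cite{mb} for \emph{generic durations}. The observation times and the value of the rank are unchanged, and no further condition is placed on the transition or emission matrix.
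\item We show that some further condition on the durations is \emph{necessary}. Truncated geometric durations satisfy the assumptions of \cite{mb}, yet they make the rank grow only linearly with the number of observations.
\end{itemize}
We stress that the theorem is therefore not proved here as it was printed, since in that form it is false. The choice of observation times and the reduction from observations to hidden states are due to \cite{mb}. We derive the reduction again and use no result of that paper. Its statements are quoted and numbered as in the arXiv version.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} describes the model and the claim. Section~\ref{sec:rank} presents the corrected theorem, Section~\ref{sec:counter} the counterexamples, and Section~\ref{sec:conclusion} concludes. Two proofs are given in Appendix~\ref{sec:proofs}.

\section{Notation and Preliminaries}
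\label{sec:notation}

We write a distribution $p(u)$ as a column vector, and a conditional table $p(u|w)$ as a matrix with one column for each value of $w$. As in \cite{mb}, the rank of a conditional probability tensor means the rank of this matrix. Standard basis vectors are denoted by $\be_i$. We need two elementary facts.

\medskip\noindent\textbf{Generic Rank}
A duration matrix is a column-stochastic matrix $D\in\mathbb{R}^{n_d\times n_x}$. We take the entries of its first $n_d-1$ rows as coordinates. A property holds for \emph{generic} $D$ if it holds outside the zero set of some non-zero polynomial in these coordinates. Such a zero set is closed and has Lebesgue measure zero. By multiplying polynomials, finitely many generic properties hold together generically.

Suppose a matrix $\mathbf{M}(D)$ has polynomial entries, and has independent columns for one duration matrix, which may contain zeros. Then its columns are independent for generic $D$, because $\det(\mathbf{M}^T\mathbf{M})$ is a non-zero polynomial.

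\medskip\noindent\textbf{Fixed Vectors}
Let $\X$ be column-stochastic with positive off-diagonal entries. If $\X\bv=\bv$ and some coordinate $\bv(z)$ is zero, then $\bv=0$. Indeed, $|\bv|\le\X|\bv|$ entrywise, and the two sides have the same sum, so they are equal. Coordinate $z$ of this equality reads $\sum_{w\ne z}\X(z,w)|\bv(w)|=0$.

\section{Problem Formulation}
\label{sec:problem}

At time $s$, an HSMM has a state $x_s\in\{0,\ldots,n_x-1\}$, a counter $d_s\in\{1,\ldots,n_d\}$ and an observation $o_s\in\{1,\ldots,n_o\}$. To avoid trivial cases, let $n_x,n_d\ge2$. The parameters are column-stochastic matrices $\X\in\mathbb{R}^{n_x\times n_x}$, $D\in\mathbb{R}^{n_d\times n_x}$ and $O\in\mathbb{R}^{n_o\times n_x}$. The pairs $(x_s,d_s)$ form a Markov chain:
\begin{itemize}
\item if $d_s>1$, then $(x_{s+1},d_{s+1})=(x_s,d_s-1)$;
\item if $d_s=1$, then $x_{s+1}$ is drawn from $\X(:,x_s)$, and then $d_{s+1}$ is drawn from $D(:,x_{s+1})$.
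\end{itemize}
Given this chain, the observations are independent and $o_s$ has distribution $O(:,x_s)$. We call one countdown of the counter a \emph{segment}, and say that it \emph{ends} at the time $s$ at which $d_s=1$. We write $p_{y,d}$ for probabilities when the chain starts from $(x_0,d_0)=(y,d)$.

\subsection{The Rank Formula}

The assumptions of \cite{mb} are the following.

\medskip\noindent\textbf{Assumptions}
\begin{enumerate}
\item[$A1$.] $\X$ is invertible, and $\X(z,y)>0$ whenever $z\ne y$.
\item[$A2$.] Every entry of $D$ is positive.
\item[$A3$.] The columns of $O$ are independent.
\end{enumerate}
The wording of $A1$ in \cite{mb} could also be read as requiring only that $\X$ be invertible and irreducible. The remark at the end of Appendix~\ref{sec:proofLemma} covers that reading as well.

The object of study is the matrix
\begin{equation*}
\bF=p\big(o_{\mathscr{S}}\,\big|\,x_{t-1},d_{t-2}\big)\in\mathbb{R}^{n_o^\ell\times n_xn_d},
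\end{equation*}
where $o_{\mathscr{S}}$ lists the observations at a set $\mathscr{S}$ of $\ell$ distinct times in the \emph{window} $\{t,\ldots,t+n_d-1\}$. Theorem~1 of \cite{mb} takes
\begin{equation}
\label{eq:S}
\mathscr{S}=\big\{\max[\,t,\ t+(n_d-1)-(n_x^i-1)\,]\ :\ i=0,\ldots,\ell-1\big\}
\end{equation}
and asserts that $A1$--$A3$ imply
\begin{equation}
\label{eq:claim}
\rank\bF=\min(n_x^\ell,\ n_xn_d).
\end{equation}

\subsection{Summary of Results}

We determine both the typical and the worst-case rank for the times \eqref{eq:S}. The rank always lies between $n_x\ell$ and $\min(n_x^\ell,n_xn_d)$, and it equals the upper value for generic $D$ (Theorem~\ref{thm:main}). One explicit model satisfying $A1$--$A3$ attains the lower value (Theorem~\ref{thm:counter}). Consequently, $A1$--$A3$ alone imply \eqref{eq:claim} exactly when the two values agree, which happens only when the times in $\mathscr{S}$ are consecutive.

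\section{Rank Analysis of the Observable Tensor}
\label{sec:rank}

\begin{theorem}
\label{thm:main}
Assume $A1$--$A3$, and let $\mathscr{S}$ be the set \eqref{eq:S}, with $|\mathscr{S}|=\ell$. Then
\begin{equation*}
n_x\ell\ \le\ \rank\bF\ \le\ \min(n_x^\ell,\ n_xn_d).
\end{equation*}
For every fixed $\X$, the upper bound is an equality for generic $D$ and every $O$.
\end{theorem}

Thus $\ell=\lceil1+\log n_d/\log n_x\rceil$ observations generically give the full rank $n_xn_d$. In the example $n_x=3$, $n_d=20$ of \cite{mb}, the four times $t,t+11,t+17,t+19$ generically give rank $60$.

To prove the theorem, we pass from observations to hidden states, and then build $\mathscr{S}$ one time at a time, from the latest to the earliest. Sections~\ref{sec:reduce} and~\ref{sec:step} apply to any $\ell$ times in the window.

\subsection{Reduction to Factor T}
\label{sec:reduce}

One step of the chain updates the state and then the counter, so its matrix is $\mathbf{D}\mathbf{X}$, where
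\begin{equation*}
\mathbf{X}=p(x_{s+1},d_s\,|\,x_s,d_s),\qquad
\mathbf{D}=p(x_{s+1},d_{s+1}\,|\,x_{s+1},d_s).
\end{equation*}
Both factors are invertible. Grouped by counter, $\mathbf{X}$ is block diagonal with blocks $\X,\bI,\ldots,\bI$. Grouped by state $y$, $\mathbf{D}$ is block diagonal with blocks $[\,D(:,y)\ \ \be_1\ \cdots\ \be_{n_d-1}\,]$, whose determinants are $\pm D(n_d,y)\ne0$. With $s=\min\mathscr{S}$, the Markov property gives
\begin{equation*}
\bF=O^{\otimes\ell}\cdot p(x_{\mathscr{S}}\,|\,x_s,d_s)\cdot(\mathbf{D}\mathbf{X})^{s-t+1}\mathbf{D}.
\end{equation*}
The Kronecker power $O^{\otimes\ell}$ has independent columns by $A3$. Hence $\bF$ has the rank of the middle factor.

Shift the times to $S=\mathscr{S}-s$, so that $\min S=0$, and call $L=1+\max S\le n_d$ the \emph{span} of $S$. The middle factor has columns $p_{y,d}(x_S)$. If $d\ge L$, the state equals $y$ throughout $S$, and so
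\begin{equation}
\label{eq:cap}
p_{y,d}(x_S)=p_{y,\min(d,L)}(x_S).
\end{equation}
Let $\bT_S$ consist of the $n_xL$ columns with $d\le L$, and let $\bT_S^y$ consist of the $L$ of these that belong to the state $y$. Since $0\in S$, columns that belong to different states have disjoint supports. Therefore
\begin{equation}
\label{eq:reduce}
\rank\bF=\rank\bT_S=\sum_y\rank\bT_S^y\ \le\ n_xL.
\end{equation}

\subsection{Adding One Observation}
\label{sec:step}

We have $\bT_{\{0\}}=\bI$, and every set $S$ as above is obtained from $\{0\}$ by $\ell-1$ steps of the form
\begin{equation*}
S\ \longmapsto\ S'=\{0\}\cup(g+S),\qquad g\ge1.
\end{equation*}
Such a step raises the span from $L$ to $L+g$. Let $\bB^y$ be the $n_xL\times(L+g)$ matrix with entries
\begin{equation*}
\bB^y\big((z,r),\,d\big)=p_{y,d}\big(x_g=z,\ \min(d_g,L)=r\big).
\end{equation*}
Conditioning on $(x_g,d_g)$ and using \eqref{eq:cap}, we obtain
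\begin{equation}
\label{eq:step}
\bT_{S'}^y=\bT_S\,\bB^y,
\end{equation}
where the rows with $x_0\ne y$, which are zero, are omitted on the left.

The columns of $\bT_{S'}^y$ with $d>g$ reproduce $\bT_S^y$, and they vanish on the rows with $x_g\ne y$. By $A1$, the column $d=g$ does not vanish on those rows. Hence $\rank\bT_{S'}^y\ge\rank\bT_S^y+1$, and \eqref{eq:reduce} gives
\begin{equation}
\label{eq:lower}
\rank\bF\ge n_x\ell.
\end{equation}

\subsection{Exponential Growth of the Rank}

The next lemma shows that one observation can multiply the span by $n_x$ while keeping the columns independent. Its proof, in Appendix~\ref{sec:proofLemma}, gives the states other than $y$ the durations $L,2L,3L,\ldots$

\begin{lemma}
\label{lem:key}
Let $\X$ satisfy $A1$, let $1\le g\le(n_x-1)L$, and let $L+g\le n_d$. Then, for each state $y$, the columns of $\bB^y$ are independent for generic $D$.
\end{lemma}

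\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L_i=\min(n_x^i,n_d)$, so that $\mathscr{S}=\{t+n_d-L_i: 0\le i<\ell\}$. Its span is $L_{\ell-1}$, and $n_xL_{\ell-1}=\min(n_x^\ell,n_xn_d)$. The two bounds are thus \eqref{eq:lower} and \eqref{eq:reduce}.

The shifted set is built from $\{0\}$ by steps with $L=L_i$ and $g=L_{i+1}-L_i\le(n_x-1)L_i$. By Lemma~\ref{lem:key}, for generic $D$ all the finitely many matrices $\bB^y$ of these steps have independent columns. Fix such a $D$. If $\bT_S$ has independent columns, then so does each $\bT_{S'}^y$ by \eqref{eq:step}, and hence so does $\bT_{S'}$. By induction from $\bT_{\{0\}}=\bI$, equality holds in \eqref{eq:reduce}.
\end{proof}

By \eqref{eq:reduce}, formula \eqref{eq:claim} holds for a given model if and only if $\det(\bT_S^T\bT_S)\ne0$. We have shown that this polynomial in $D$ is non-zero for every admissible $\X$. It can therefore serve as the polynomial in Theorem~\ref{thm:main}, and then the theorem excludes only models for which \eqref{eq:claim} is false.

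\section{Counterexamples}
\label{sec:counter}

The excluded models include a natural one. Geometric durations have no memory, and truncating them at $n_d$ has no effect within a window of length $n_d$. This leads to the following result, proved in Appendix~\ref{sec:proofCounter}.

\begin{theorem}
\label{thm:counter}
For every state $y$, let $D(k,y)=2^{-k}$ for $k<n_d$ and $D(n_d,y)=2^{-(n_d-1)}$, so that $A2$ holds. Let $\X$ and $O$ satisfy $A1$ and $A3$, and let $\mathscr{S}$ be any $\ell$ times in the window. Then
\begin{equation*}
\rank\bF\le n_x\big(1+(n_x-1)(\ell-1)\big).
\end{equation*}
If $\X=(\bI+\mathbf{J})/(n_x+1)$, where $\mathbf{J}$ is the all-ones matrix, then $\rank\bF=n_x\ell$.
\end{theorem}

The last matrix is positive and invertible, so it satisfies $A1$. For $n_x=3$, $n_d=20$ and $\ell=4$, it gives rank $12$ in place of $60$. The first bound shows that no stronger assumption on $\X$ or $O$ can restore \eqref{eq:claim}: for $\ell=3$ and $n_d\ge n_x^2$, it equals $n_x(2n_x-1)<n_x^3$.

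A small case can be checked by hand. Take $n_x=2$, $n_d=4$ and $\ell=3$, so that $S=\{0,2,3\}$. Let $O=\bI$ and $\X=\frac13\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, and let both columns of $D$ be $(\frac12,\frac14,\frac18,\frac18)^T$. With rows $x_2x_3=00,01,10,11$ and columns $d=1,2,3,4$,
\begin{equation*}
\bT_S^0=\frac1{108}
\begin{bmatrix}
55&60&72&108\\
11&12&36&0\\
7&6&0&0\\
35&30&0&0
\end{bmatrix}.
\end{equation*}
The fourth row is five times the third, and the rank is $3$. By symmetry and \eqref{eq:reduce}, $\rank\bF=6$, whereas \eqref{eq:claim} predicts $8$.

The gap in \cite{mb} lies in the proof of its Theorem~4. There, each further transition is said to add an independent column for every state, by appeal to its Lemma~8. That lemma concerns a combination, with non-zero coefficients, of independent vectors, but the columns being combined need not be independent. In the matrix above, the column $d=1$ adds nothing to the other three.

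\section{Conclusion}
\label{sec:conclusion}

We have shown that exponentially spaced observations give the rank $\min(n_x^\ell,n_xn_d)$ for every admissible transition and emission matrix and generic durations, and that the worst-case rank is $n_x\ell$. The logarithmic number of observations proposed in \cite{mb} thus suffices for this factor in almost every model, though not in all. Our results concern only the factor $\bF$ of future observations. They do not address the corresponding factor of past observations, or the empirical accuracy of the algorithm. A natural next question is which conditions on $D$ bound the smallest singular value of $\bF$ from below.

\section*{Appendix}
\appendix

\section{Analysis of the Rank Structure}
\label{sec:proofs}

\subsection{Analysis of Deterministic Durations}
\label{sec:proofLemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The entries of $\bB^y$ are polynomials in $D$, so it suffices to find one duration matrix for which the columns are independent. Relabel the states so that $y=0$, and write $p_d=p_{0,d}$. Give each state $z\ge1$ the fixed duration $\min(zL,n_d)$, and give state $0$ the duration $n_d$. Under $p_d$, the initial segment ends at time $d-1$, and any other state can come next. Hence, for every state $z\ge0$ with $zL\le n_d$,
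\begin{equation}
\label{eq:earliest}
\text{under $p_d$, the earliest time at which a segment in state $z$ can end is $d+zL-1$.}
\end{equation}

Let $\bv_d(z)=\sum_{s=0}^{g-1}p_d(x_s=z,\,d_s=1)$ be the expected number of segments in state $z$ that end before time $g$. We have $\bv_d(n_x-1)=0$, because a segment in state $n_x-1$ starts after time $0$ and lasts at least $g$ steps. The state is redrawn, according to $\X$, exactly when a segment ends. Summing the changes $p_d(x_{s+1})-p_d(x_s)$ over $s<g$ therefore gives
\begin{equation}
\label{eq:balance}
p_d(x_g)=\be_0+(\X-\bI)\bv_d.
\end{equation}

Suppose that $\bB^0\bc=0$ with $\bc\ne0$. Adding all rows gives $\sum_dc_d=0$, and adding the rows of each state gives $\sum_dc_d\,p_d(x_g)=0$. By \eqref{eq:balance}, the vector $\bv=\sum_dc_d\bv_d$ satisfies $\X\bv=\bv$. Its last coordinate is zero, so $\bv=0$ by Section~\ref{sec:notation}.

Now let $d$ be the least index with $c_d\ne0$. Since the entries of $\bc$ sum to zero, $d<L+g$. Thus $-L<g-d<(n_x-1)L$, and we can write
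\begin{equation*}
d+zL=g+r,\qquad 0\le z\le n_x-1,\quad 0\le r<L.
\end{equation*}
Here $zL<g+L\le n_d$. By \eqref{eq:earliest}, a segment in state $z$ can end at time $g+r-1$ under $p_d$, but none can end by that time under $p_{d'}$ with $d'>d$.
\begin{itemize}
\item If $r=0$, then $\bv_d(z)>0$ and $\bv_{d'}(z)=0$ for $d'>d$. So $\bv(z)=c_d\bv_d(z)\ne0$.
\item If $r\ge1$, that segment is already running at time $g$, since it is the initial segment or has length at least $L>r$. So the event $(x_g,d_g)=(z,r)$ has positive probability under $p_d$ and zero probability under $p_{d'}$ for $d'>d$. As $r<L$, these probabilities are the entries in row $(z,r)$ of $\bB^0$. So entry $(z,r)$ of $\bB^0\bc$ is non-zero.
\end{itemize}
Both cases are contradictions.
\end{proof}

\noindent\textbf{Remark.}
Theorem~\ref{thm:main} remains true if $\X$ is only invertible and irreducible. The fact about fixed vectors still holds, since the stationary vector is then unique and positive, and \eqref{eq:lower} needs only $\X(y,y)<1$. In the proof above, number the states in order of their distance from $0$ in the transition graph. For $z\ge1$, let $\pi(z)<z$ be the least state with $\X(z,\pi(z))>0$, and give $z$ the duration $\min((z-\pi(z))L,n_d)\ge L$. By induction along a trajectory, no segment in state $z$ ends before time $d-1+\min(zL,n_d)$. When $zL\le n_d$, the path $0,\ldots,\pi(\pi(z)),\pi(z),z$ attains this time. This yields \eqref{eq:earliest} and $\bv_d(n_x-1)=0$, and the rest is unchanged.

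\subsection{Analysis of Truncated Geometric Durations}
\label{sec:proofCounter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
These durations arise by tossing a fair coin at each step of a segment, and ending the segment at the first head or at step $n_d$, whichever comes first. A segment that starts after time $0$ cannot reach its step $n_d$ before time $n_d$. Under $p_{y,d}$, therefore, $x_0=\cdots=x_{d-1}=y$, and $x_d,\ldots,x_{n_d-1}$ is a Markov chain with transition matrix $(\bI+\X)/2$.

Fix $y$, and recall that $0\in S\subseteq\{0,\ldots,n_d-1\}$. For $s\in S\setminus\{0\}$ and $z\ne y$, let $E_{s,z}$ be the event that $x_s=z$ and that the state is $y$ at all earlier times of $S$. If $p_{y,d}(E_{s,z})>0$, then $s\ge d$. By the Markov property just noted, the distribution $\nu_{s,z}$ of $x_S$ given $E_{s,z}$ does not depend on $d$. The events $E_{s,z}$ are disjoint, and if none occurs, then $x_S=(y,\ldots,y)$. Every column of $\bT_S^y$ is thus a combination of one point mass and the $(n_x-1)(\ell-1)$ vectors $\nu_{s,z}$. The first bound now follows from \eqref{eq:reduce}.

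If $\X=(\bI+\mathbf{J})/(n_x+1)$, the hidden chain is invariant under permutations of the states, so $p_{y,d}(E_{s,z})$ does not depend on $z$. The point mass and the $\ell-1$ sums $\sum_{z\ne y}\nu_{s,z}$ then suffice to express every column of $\bT_S^y$. Hence $\rank\bF\le n_x\ell$, and \eqref{eq:lower} gives equality.
\end{proof}

\end{document}
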